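\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Pathwise Representation of the Smoothing Distribution to All Orders in Weakly Nonlinear Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a continuous-time linear Gaussian model, the smoothing error is an Ornstein--Uhlenbeck process determined by a backward Riccati equation. We extend this representation to smooth nonlinear diffusions observed in independent nondegenerate white noise. We assume that some estimate tracks the signal, that the nonlinearity has size $\delta$ on the scale of its error, and that the closed-loop linearization along it is exponentially stable. For every $N$, the Riccati equation and finitely many linear equations produce a diffusion with polynomial feedback of degree $N$. Its law is within $C\sqrt t\,\delta^N$, in expected total variation, of the conditional law of the whole path on $[0,t]$, $t\ge1$. The case $\delta=0$ contains the exact linear theorem. For a uniformly elliptic signal observed through a bi-Lipschitz function in noise of size $\epsilon$, the error is $O(\epsilon^{(N-1)/2})$ under boundedness and moment conditions. For a scalar Brownian signal and every non-affine sensor in this class, no polynomial drift of degree $N$ achieves a better rate.
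\end{abstract}

\section{Introduction}

Reconstructing a hidden trajectory from a noisy record is a basic task in tracking, data assimilation and statistical inference. We study it for the model
\begin{align}
 dX_s&=f(s,X_s)\,ds+b(s,X_s)\,dV_s,\label{eq:X}\\
 dY_s&=h(s,X_s)\,ds+dW_s,\qquad Y_0=0,\label{eq:Y}
\end{align}
in which the Brownian motions $V,W$ and the initial value $X_0$ are independent. Write $\mathcal Y_t=\sigma(Y_s:s\le t)$. The \emph{smoothing distribution} $\pi$ is the conditional law of $\{X_s\}_{0\le s\le t}$ given $\mathcal Y_t$.

For linear Gaussian models, the means and covariances of $\pi$ were found by \citet{KB} and \citet{RTS}. \citet{Bello} treated the smoothing error as a process with its own dynamics. \citet[Theorem 3.7]{K26a} proved, without any invertibility assumption on the conditional covariance, that it is an Ornstein--Uhlenbeck process. Whole paths can thus be drawn from $\pi$ after solving one Riccati equation and one linear backward equation. That paper suggests using this sampler in nonlinear models after linearization, but gives no error bound.

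For nonlinear models, $\pi$ is known to be the law of a diffusion with an additional drift, whose computation requires a backward partial differential equation \citep{Pardoux,AR,MN}. Guided proposals take this drift from a linear auxiliary model and compensate with a likelihood ratio \citep{MSM,ELS}. Asymptotic methods approximate conditional expectations and one-time laws when the noise is small \citep{KBS,P86,P88,P91}. Recently \citet{K25,K26b} developed expansions of the Kallianpur--Striebel formula for small system noise and for perturbations of linear models.

Here we extend the pathwise representation itself. Suppose that a data-dependent path $m$ follows $X$ with an error of order one, and that the derivatives $\nabla^{k+1}f$, $\nabla^{k+1}h$ and $\nabla^kb$ are $O(\delta^k)$. Suppose also that the closed-loop linearization along $m$ is exponentially stable, and that the nonlinear part of $h$ does not depend on time. For each $N\ge1$ we construct a diffusion $\xi$ with a feedback that is a polynomial of degree $N$ on a large ball. Theorem~\ref{thm:main} shows that, under a suitable coupling and for $t\ge1$,
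\[
 P\bigl(X_s-m_s=\xi_s\ \text{for all }s\le t\bigr)\ge1-C\sqrt t\,\delta^N,
\]
with $C$ independent of $t$ and $\delta$. The diffusion coefficient may be degenerate and state-dependent, and $X_0$ need not be Gaussian. At $\delta=0$ we recover the theorem of \citet{K26a} under its original assumptions.

After rescaling, the result covers two regimes in which the nonlinear coefficients are fixed, with bounded derivatives. If the system noise and the initial uncertainty have size $\epsilon$, and the observation noise is no smaller, the error on a fixed interval is $O(\epsilon^N)$. No ellipticity or observability is needed. If only the observation noise is small, the signal is uniformly elliptic and the sensor is bi-Lipschitz, the error is $O(\epsilon^{(N-1)/2})$ under a moment condition on the drift. For a scalar Brownian signal, this second rate is optimal for every $N$ and every non-affine sensor. In that case linearization does not give a consistent path sampler, while quadratic feedback does.

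The construction uses classical ideas: the pathwise likelihood of \citet{Clark}, the logarithmic transformation of \citet{FM}, and series solutions of Bellman equations \citep{Alb,Fleming}. Corrections to Gaussian posterior approximations in finite dimension are studied by \citet{Kat}. Our contribution is the total variation estimate on path space at every order, its dependence on the horizon, and the matching lower bound. We know of no earlier result of this kind for \eqref{eq:X}--\eqref{eq:Y}.

Section~\ref{sec:one} explains the construction in one dimension, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:models} treats linear and small-noise models and proves the lower bound. Section~\ref{sec:app} lists further consequences.

\section{One-dimensional Case}\label{sec:one}

This section is motivation only. Take $dX_s=dV_s$ and $dY_s=h(X_s)ds+dW_s$. Given a smooth estimate $m$, put $\alpha=-\dot m$ and $d\bar Y_s=dY_s-h(m_s)ds$, and expand
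\[
 \bar h(s,z)=h(m_s+z)-h(m_s)=\eta_0(s)z+\eta_1(s)z^2+\cdots,\qquad \eta_j=O(\delta^j).
\]
Formally, conditioning on $\mathcal Y_t$ adds the drift $\partial_z\Theta(s,X_s-m_s)$ to $X$, where
\[
 d_s\Theta+\Bigl\{\tfrac12\partial_z^2\Theta+\alpha\,\partial_z\Theta+\tfrac12(\partial_z\Theta)^2-\tfrac12\bar h^2\Bigr\}ds+\bar h\,d\bar Y_s=0,\qquad\Theta(t,\cdot)=0.
\]
We collect powers of $\delta$. At order zero, $\partial_z\Theta=\phi z+\rho$ with
\[
 \dot\phi=\eta_0^2-\phi^2,\qquad d\rho=-\phi(\rho+\alpha)\,ds-\eta_0\,d\bar Y .
\]
This is the Ornstein--Uhlenbeck representation. Order one contributes $k_2z^2+k_1z+k_0$, where
\begin{gather*}
 \dot k_2=-3\phi k_2+3\eta_0\eta_1,\qquad
 dk_1=-2\{\phi k_1+(\alpha+\rho)k_2\}ds-2\eta_1d\bar Y,\\
 \dot k_0=-\phi k_0-(\alpha+\rho)k_1-k_2 .
\end{gather*}
All terminal values are zero. The new equations are linear and triangular, and they inherit their stability from $\phi$.

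Stopping at degree $N$ leaves a drift error of order $\delta^N$, so Girsanov's theorem suggests a total variation error of order $\sqrt t\,\delta^N$. We will prove this without estimating the exact solution $\Theta$. We compute the likelihood ratio between $\pi$ and the truncated diffusion, and show that it is nearly constant on a tube around $m$ which carries most of both measures.

\section{Dynamics of the conditional process}\label{sec:main}

Let $t\ge1$ and $\delta\in[0,1]$. Consider \eqref{eq:X}--\eqref{eq:Y} in arbitrary finite dimensions, with
\[
 h(s,x)=c(s)x+g(x),\qquad B=bb^\top,\qquad X_0\sim p_0 .
\]
The coefficients are measurable in $s$ and smooth in $x$, and $f(\cdot,0)$ is bounded. We write $\|\cdot\|_p$ for the $L^p(P)$ norm and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Our first two assumptions are the following.

\begin{itemize}
\item[(A1)] There are constants $K_k$ such that $|c|\le K_0$ and, with $0^0=1$,
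\[
 |\nabla^{k+1}f|+|\nabla^{k+1}g|+|\nabla^kb|\le K_k\delta^k\qquad(k\ge0).
\]
\item[(A2)] We are given a $\mathcal Y_t$-measurable absolutely continuous path $m$, not necessarily adapted. With $Z_s=X_s-m_s$ and $\alpha_s=f(s,m_s)-\dot m_s$,
\[
 \sup_{s\le t}\bigl(\|Z_s\|_p+\|\alpha_s\|_p+\delta\|\dot m_s\|_p\bigr)\le K_p'\qquad(1\le p<\infty).
\]
\end{itemize}

Set $a_s=\nabla f(s,m_s)$, $J_s=\nabla h(s,m_s)$ and $B_0=B(s,m_s)$. Let $\phi$ be the negative semidefinite solution of the linear-quadratic Riccati equation
\begin{equation}\label{eq:ric}
 \dot\phi=-\phi B_0\phi-a^\top\phi-\phi a+J^\top J,\qquad\phi_t=0 .
\end{equation}
Put $\bar a=a+B_0\phi$, and define $U$ by $\partial_uU_{u,s}=\bar a_uU_{u,s}$, $U_{s,s}=I$.

\begin{itemize}
\item[(A3)] Almost surely, $|\phi_s|\le K$ and $|U_{u,s}|\le Ke^{-(u-s)/K}$ for $0\le s\le u\le t$.
\end{itemize}

On a fixed interval, (A3) follows from (A1) with $K$ depending on $t$. Lemma~\ref{lem:stab} gives a condition under which $K$ is independent of $t$. Below, $C$ and $q$ denote constants that depend only on the dimensions, the constants in (A1)--(A3), and the orders of expansion and moments under consideration.

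We begin by freezing the observation. Define
\[
 \bar Y_s=Y_s-\int_0^sh(u,m_u)\,du,\qquad\hat Y_s=\int_0^sc^\top d\bar Y,\qquad\bar h(s,z)=h(s,m_s+z)-h(s,m_s).
\]
For a fixed continuous path $y$ and a continuous semimartingale $G$, we interpret $\int_0^tG\,dy$ as $G_ty_t-G_0y_0-\int_0^ty\,dG$. This expression is continuous in probability under uniform convergence of $y$. The rules of calculus for smooth $y$ therefore extend to it. A term $(c(s)z)^\top d\bar Y_s$ always means $z^\top d\hat Y_s$.

Let $P_0$ be the law of $(X_0,V)$. When we work under $P_0$, the paths $\bar Y,\hat Y,m$ are held fixed.

\begin{proposition}[Kallianpur--Striebel formula]\label{prop:KS}
For almost every observation, $\pi$ is the law of $X$ under the probability measure proportional to $e^{\ell}P_0$, where
\[
 \ell=\int_0^t\bar h(s,Z_s)^\top d\bar Y_s-\frac12\int_0^t|\bar h(s,Z_s)|^2ds .
\]
\end{proposition}

\begin{proof}
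The usual formula has the exponent $\int h^\top dY-\frac12\int|h|^2ds$. Since $X$ and $Y$ have zero covariation, it can be integrated by parts and the observation frozen; see \citet[Chapters 3 and 5]{BC}. The resulting exponent differs from $\ell$ by a function of the observation alone.
\end{proof}

Next, we construct the feedback. For $j\ge0$, introduce the Taylor terms
\[
 h_j=\frac{\nabla^{j+1}h(s,m_s)[z^{\otimes(j+1)}]}{(j+1)!},\qquad B_j=\frac{\nabla^jB(s,m_s)[z^{\otimes j}]}{j!}.
\]
Define $f_j$ in the same way as $h_j$ for $j\ge1$, and put $f_0=\alpha_s+a_sz$. We look for polynomials $\theta_j(s,z)$ in $z$, of degree at most $j+2$ and without constant term, such that
\begin{equation}\label{eq:hier}
 d_s\theta_j+H_j\,ds+h_j^\top d\bar Y_s\equiv0,\qquad\theta_j(t,\cdot)=0 .
\end{equation}
Here $\equiv$ means equality up to terms independent of $z$, and
\[
 H_j=\sum_{i+k=j}\Bigl\{\tfrac12\tr(B_i\nabla^2\theta_k)+f_i^\top\nabla\theta_k-\tfrac12h_i^\top h_k\Bigr\}
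 +\frac12\sum_{i+k+l=j}\nabla\theta_k^\top B_i\nabla\theta_l .
\]
For $j=0$ the solution is $\theta_0=\frac12z^\top\phi z+\rho^\top z$, with $\phi$ from \eqref{eq:ric} and
\begin{equation}\label{eq:rho}
 d\rho_s=-(\bar a_s^\top\rho_s+\phi_s\alpha_s)\,ds-J_s^\top d\bar Y_s,\qquad\rho_t=0 .
\end{equation}
For $j\ge1$ we have
\begin{equation}\label{eq:tri}
 H_j=(\bar az)^\top\nabla\theta_j+(\alpha+B_0\rho)^\top\nabla\theta_j+\tfrac12\tr(B_0\nabla^2\theta_j)+G_j,
\end{equation}
where $G_j$ has degree at most $j+2$ and is determined by $\theta_0,\dots,\theta_{j-1}$. Thus \eqref{eq:hier} is a finite linear system with a unique solution.

To measure the size of the data, let $I_n=[n,n+1]\cap[0,t]$ for integers $0\le n<t$, and put
\[
 \kappa_n=1+\osc_{I_n}\bar Y+\osc_{I_n}\hat Y+\int_{I_n}(|\alpha|+\delta|\dot m|)\,ds,\qquad
 \Lambda_s=\max_n\frac{2\kappa_n}{1+|n-s|}.
\]
For a polynomial, $|\theta_j(s)|$ denotes the sum of the absolute values of its coefficients.

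\begin{lemma}\label{lem:coef}
The variables $\kappa_n$, $\Lambda_s$ and $\sup_{I_n}|Z|$ have $L^p$ norms at most $C$ for each $p<\infty$. Moreover, $|\theta_j(s)|\le C\delta^j\Lambda_s^q$ for each $j\ge0$.
\end{lemma}

The proof is in Appendix~\ref{app:coef}. Put $R=\delta^{-1/4}$ and $R_0=\delta^{-1/8}$, both infinite when $\delta=0$. Fix a Lipschitz function $\chi$ with $1_{\{|z|\le1\}}\le\chi\le1_{\{|z|\le2\}}$. For $N\ge1$ define
\[
 \Theta_N=\sum_{j=0}^{N-1}\theta_j,\qquad w_N(s,z)=\nabla\theta_0+\chi(z/R)\,\nabla(\Theta_N-\theta_0).
\]
On $\{|z|\le R\}$, the feedback $w_N$ is a polynomial of degree at most $N$. Given the observation, let $\xi$ solve
\begin{equation}\label{eq:xi}
 d\xi_s=\bigl\{f(s,m_s+\xi_s)-\dot m_s+B(s,m_s+\xi_s)w_N(s,\xi_s)\bigr\}ds+b(s,m_s+\xi_s)\,d\tilde V_s,
\end{equation}
where $\tilde V$ is a Brownian motion and $\xi_0$ is independent of it, with law proportional to
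\begin{equation}\label{eq:init}
 1_{\{|z|\le R_0\}}\,e^{\Theta_N(0,z)}\,p_0(m_0+dz).
\end{equation}
If this measure is zero, set $\xi_0=0$. The coefficients are locally Lipschitz with linear growth, so the solution exists and is unique. Let $\nu_N$ be the conditional law of $m+\xi$.

When \eqref{eq:init} is nonzero, Girsanov's theorem identifies $\nu_N$ with the law of $X$ under the measure whose density with respect to $P_0$ is proportional to
\begin{equation}\label{eq:gir}
 1_{\{|Z_0|\le R_0\}}\exp\Bigl(\Theta_N(0,Z_0)+\int_0^tw_N^\top b\,dV-\frac12\int_0^t|b^\top w_N|^2ds\Bigr).
\end{equation}
Indeed, $b$ is bounded and $w_N$ has linear growth, so Novikov's condition holds on short intervals, conditionally on $X_0$. We also write $\pi$ and $\nu_N$ for these measures on the space of $(X_0,V)$. Passing to the law of $X$ can only decrease their distance.

The next identity compares the two densities.

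\begin{lemma}\label{lem:id}
For $M\ge1$, with $f$ and $B$ evaluated at $(s,m_s+z)$, put
\begin{align*}
 r&=\tfrac12\tr(B\nabla^2\Theta_M)+(f-\dot m)^\top\nabla\Theta_M+\tfrac12\nabla\Theta_M^\top B\nabla\Theta_M-\tfrac12|\bar h|^2-\sum_{j<M}H_j,\\
 \tilde h&=\bar h-\sum_{j<M}h_j,\qquad
 \mathcal R=\int_0^tr(s,Z_s)\,ds+\int_0^t\tilde h(s,Z_s)^\top d\bar Y_s .
\end{align*}
Then, up to a term depending only on the observation,
\[
 \ell=\Theta_M(0,Z_0)+\int_0^t\nabla\Theta_M^\top b\,dV-\frac12\int_0^t|b^\top\nabla\Theta_M|^2ds+\mathcal R .
\]
\end{lemma}

\begin{proof}
Each coefficient of $\Theta_M$ is an absolutely continuous function plus integrals of absolutely continuous functions against $\bar Y$ and $\hat Y$. We may therefore apply It\^o's formula to $\Theta_M(s,Z_s)$, by approximating these two paths uniformly by smooth ones in the integrals. Using \eqref{eq:hier} and $\Theta_M(t,\cdot)=0$, we obtain, up to a constant,
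\begin{align*}
 0={}&\Theta_M(0,Z_0)+\int_0^t\nabla\Theta_M^\top b\,dV-\int_0^t(\bar h-\tilde h)^\top d\bar Y\\
 &+\int_0^t\Bigl\{\tfrac12\tr(B\nabla^2\Theta_M)+(f-\dot m)^\top\nabla\Theta_M-\sum_{j<M}H_j\Bigr\}ds .
\end{align*}
The expression in braces equals $r-\frac12|b^\top\nabla\Theta_M|^2+\frac12|\bar h|^2$.
\end{proof}

We first derive a bound with a nonoptimal exponent.

\begin{proposition}\label{prop:crude}
For every $M\ge3$, we have $E\|\pi-\nu_M\|\le Ct\,\delta^{M/2}$.
\end{proposition}

\begin{proof}
If $\delta=0$, then $\theta_j=0$ for $j\ge1$ and $\mathcal R=0$. Lemma~\ref{lem:id} then shows that \eqref{eq:gir} is proportional to $e^\ell$. In particular, \eqref{eq:init} is a finite measure and $\pi=\nu_M$.

Otherwise we may assume that $\delta$ is small and $t\delta^{M/2}\le1$. Put $L=\delta^{-1/16}$ and consider the tube
\[
 \mathcal T=\Bigl\{|Z_0|\le R_0,\ \sup_{s\le t}|Z_s|<R\Bigr\}.
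\]
Lemma~\ref{lem:coef} and Markov's inequality give $E[\pi(\mathcal T^c)]=P(\mathcal T^c)\le Ct\delta^{M/2}$. Let $\Omega_0\in\mathcal Y_t$ be the event that \eqref{eq:init} is nonzero and $\max_n\kappa_n\le\delta^\beta L$, where $\beta\in(0,1/16)$ will be close to $1/16$. When \eqref{eq:init} is zero, $\pi(\mathcal T^c)=1$. Since all moments of $\kappa_n$ are bounded, it follows that
\begin{equation}\label{eq:good}
 P(\Omega_0^c)\le Ct\delta^{M/2}.
\end{equation}
By Lemma~\ref{lem:coef}, we can fix $\beta$ so that on $\Omega_0$
\begin{equation}\label{eq:size}
 \kappa_n\le L,\qquad|\theta_j(s)|\le CL\delta^j\quad(j<M).
\end{equation}
For $|z|\le2R$ this implies
\begin{equation}\label{eq:grad}
 |\nabla\theta_0|\le CR,\qquad|\nabla\theta_j|\le CL\delta^jR^{j+1}\le C\quad(1\le j<M).
\end{equation}
Fix an observation in $\Omega_0$.

\emph{Step 1: the tube under $\nu_M$.} Under $\nu_M$, the process $Z$ satisfies \eqref{eq:xi} with $N=M$. Until it reaches $|z|=R$, its drift is $\bar aZ+\alpha+B_0\rho+v$, where
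\[
 v=\{f(s,m+Z)-f(s,m)-aZ\}+(B-B_0)\nabla\theta_0+B\nabla(\Theta_M-\theta_0).
\]
By (A1) and \eqref{eq:grad}, $|v|\le C(\delta R^2+1)\le C$. Apply variation of constants, and integrate the stochastic convolution by parts on each $I_n$. By (A3), up to the exit time,
\[
 |Z_s|\le KR_0+CL+C\max_n\osc_{I_n}\int_0^\cdot b\,d\tilde V .
\]
The first two terms sum to at most $R/2$ for small $\delta$. Since $b$ is bounded, the exponential martingale inequality yields
\begin{equation}\label{eq:exit}
 \nu_M(\mathcal T^c)\le Cte^{-R^2/C}\le Ct\delta^{M/2}.
\end{equation}

\emph{Step 2: the remainder.} In the definition of $r$, expand $f-\dot m$, $B$ and $\bar h$ into their terms of index less than $M$ and a Taylor remainder, to which we assign index $M$. The products of total index $j<M$ form $H_j$ and cancel. Every other product has a total index $j\ge M$, contains no factor $\alpha$, and is at most $CL^2\delta^jR^{j+2}$ on $|z|\le R$. As $\delta R\le1$, we get
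\[
 |r|\le CL^2\delta^MR^{M+2}.
\]
The function $\tilde h$ is the Taylor remainder of $g$ at $m_s$ after degree $M$. Hence, on the same ball,
\[
 |\nabla^k\tilde h|\le C\delta^MR^{M+1-k}\quad(k=0,1,2),\qquad|\partial_s\tilde h|\le C\delta^{M+1}|\dot m_s|R^{M+1}.
\]
On $I_n=[n,n']$ we have
\[
 \int_{I_n}\tilde h^\top d\bar Y=\tilde h(n',Z_{n'})^\top(\bar Y_{n'}-\bar Y_n)-\int_{I_n}(\bar Y_s-\bar Y_n)^\top d\bigl[\tilde h(s,Z_s)\bigr].
\]
Expand the last differential by It\^o's formula under $\nu_M$. Inside the tube, the drift of $Z$ is at most $|\alpha|+CR$. Summing over $n$ shows that $\mathcal R=D+\mathcal M_t$ on $\mathcal T$, where $\mathcal M$ is a continuous $\nu_M$-martingale stopped at the exit time, and
\[
 |D|+\langle\mathcal M\rangle_t^{1/2}\le CtL^2\delta^MR^{M+2}=Ct\delta^{3M/4-5/8}\le Ct\delta^{M/2}.
\]
The bound on $\langle\mathcal M\rangle_t$ is deterministic, so $\mathcal M_t$ is sub-Gaussian. Using $|e^x-1|\le|x|e^{|x|}$, we find
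\begin{equation}\label{eq:rem}
 \int_{\mathcal T}|e^{\mathcal R}-1|\,d\nu_M\le Ct\delta^{M/2}.
\end{equation}

\emph{Step 3: conclusion.} On $\mathcal T$ we have $w_M=\nabla\Theta_M$. By Lemma~\ref{lem:id} and \eqref{eq:gir}, the restriction of $\pi$ to $\mathcal T$ is proportional to $e^{\mathcal R}\nu_M$. Comparing the two measures conditioned on $\mathcal T$ gives
\[
 \|\pi-\nu_M\|\le\pi(\mathcal T^c)+2\nu_M(\mathcal T^c)+2\int_{\mathcal T}|e^{\mathcal R}-1|\,d\nu_M ;
\]
this is trivial if $\nu_M(\mathcal T)<1/2$. Now take expectations and use \eqref{eq:good}, \eqref{eq:exit} and \eqref{eq:rem}.
\end{proof}

Comparing a given order with a much higher one removes the loss in this estimate, and leads to the main theorem.

\begin{theorem}\label{thm:main}
Let $t\ge1$ and $0\le\delta\le1$, and assume \textup{(A1)--(A3)}. For $N\ge1$, let $\nu_N$ be the conditional law of $m+\xi$, with $\xi$ given by \eqref{eq:xi}--\eqref{eq:init}. Then
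\begin{equation}\label{eq:main}
 E\|\pi-\nu_N\|\le C\sqrt t\,\delta^N,
\end{equation}
where $C$ depends only on $N$, the dimensions and the constants in \textup{(A1)--(A3)}. Consequently, $\xi$ can be realized on an extension of the probability space so that
\[
 P\bigl(X_s-m_s=\xi_s\ \text{for all }s\le t\bigr)\ge1-C\sqrt t\,\delta^N .
\]
\end{theorem}

\begin{proof}
The case $\delta=0$ was settled in the preceding proof, since $\nu_N$ then does not depend on $N$. We may therefore assume that $\delta>0$ is small and $t\delta^{2N}\le1$. Take $M=8N$ and the corresponding event $\Omega_0$. Then
\begin{equation}\label{eq:close}
 P(\Omega_0^c)+E\|\pi-\nu_M\|\le Ct\delta^{4N}\le C\delta^{2N}.
\end{equation}
Define the path functionals
\[
 F_0=|(\Theta_M-\Theta_N)(0,Z_0)|\,1_{\{|Z_0|\le R_0\}},\qquad F_1=\int_0^t|(w_M-w_N)(s,Z_s)|^2ds .
\]
Only the $\theta_j$ with $N\le j<M$ enter these differences. Lemma~\ref{lem:coef}, (A2) and H\"older's inequality give
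\[
 E[F_0]\le C\delta^N,\qquad E[F_1]\le Ct\delta^{2N}.
\]
On $\Omega_0$, \eqref{eq:size} and \eqref{eq:grad} show that $F_0\le C$ and $F_1\le Ct$ for every path. We can thus replace $\pi$ by $\nu_M$ using \eqref{eq:close}:
\begin{equation}\label{eq:F}
 E[1_{\Omega_0}\nu_M(F_0)]\le C\delta^N,\qquad E[1_{\Omega_0}\nu_M(F_1)]\le Ct\delta^{2N}.
\end{equation}

On $\Omega_0$, the initial law of $\nu_N$ is that of $\nu_M$ reweighted by $\exp\{-(\Theta_M-\Theta_N)(0,Z_0)\}$. The exponent is bounded, so the two initial laws are at distance at most $C\nu_M(F_0)$. Let $\nu'$ have the initial law of $\nu_M$ and the dynamics of $\nu_N$. By Girsanov's theorem, the relative entropy of $\nu_M$ with respect to $\nu'$ is at most $C\nu_M(F_1)$. Pinsker's inequality gives
\[
 \|\nu_M-\nu_N\|\le C\nu_M(F_0)+C\nu_M(F_1)^{1/2}\qquad\text{on }\Omega_0 .
\]
Together with \eqref{eq:close}, \eqref{eq:F} and Jensen's inequality, this proves \eqref{eq:main}. The last assertion follows by maximal coupling of $\pi$ and $\nu_N$, conditionally on $\mathcal Y_t$.
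\end{proof}

\section{Linear and small-noise models}\label{sec:models}

We first check that Theorem~\ref{thm:main} contains the known linear result.

\begin{proposition}[{\citealp[Theorem 3.7]{K26a}}]\label{prop:lin}
Let $dX=a(s)X\,ds+b(s)\,dV$ and $dY=c(s)X\,ds+\sigma(s)\,dW$, with $X_0$ Gaussian of covariance $\Sigma$. Suppose that $a\in L^1$, that $b,c,\sigma\in L^2$, and that $\sigma\sigma^\top$ is uniformly positive definite. Let $\phi$ solve \eqref{eq:ric} with $B_0=bb^\top$ and $J=(\sigma\sigma^\top)^{-1/2}c$. Given $\mathcal Y_t$, the error $X-E[X\mid\mathcal Y_t]$ has the law of the solution of
\[
 d\zeta=(a+bb^\top\phi)\zeta\,ds+b\,d\tilde V,\qquad\zeta_0\sim N(0,\Gamma),
\]
where $\Gamma=\Sigma^{1/2}(I-\Sigma^{1/2}\phi_0\Sigma^{1/2})^{-1}\Sigma^{1/2}$. Moreover,
\[
 E[X_s\mid\mathcal Y_t]=E[X_s]+\int_0^t\operatorname{Cov}(\zeta_s,\zeta_u)\,c^\top(\sigma\sigma^\top)^{-1}(dY_u-cE[X_u]\,du).
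\]
\end{proposition}

\begin{proof}
Replace $Y$ by $\int(\sigma\sigma^\top)^{-1/2}dY$. Then change to the deterministic clock with rate $t^{-1}+|a|+|b|^2+|J|^2$, normalizing the Brownian motions. The coefficients become bounded, the horizon is at least one, and the assertions are unchanged.

Theorem~\ref{thm:main} applies with $\delta=0$, $m_s=E[X_s]$ and $\alpha=0$. Thus $X-m$ is conditionally distributed as the solution of
\[
 d\xi=(\bar a\xi+bb^\top\rho)\,ds+b\,d\tilde V,\qquad\xi_0\sim N(\Gamma\rho_0,\Gamma).
\]
Centering gives $\zeta$. By \eqref{eq:rho}, $\rho_s=\int_s^tU_{u,s}^\top J_u^\top d\bar Y_u$. Substituting this into the mean of $\xi_s$ gives the integral of $J_u^\top d\bar Y_u$ against the kernel
\[
 U_{s,0}\Gamma U_{u,0}^\top+\int_0^{s\wedge u}U_{s,v}b(v)b(v)^\top U_{u,v}^\top dv=\operatorname{Cov}(\zeta_s,\zeta_u).\qedhere
\]
\end{proof}

In the rest of this section, coefficients are called \emph{regular} if they satisfy (A1) with $\delta=1$ and $f(\cdot,0)$ is bounded. We construct $\nu_N$ in rescaled variables and then transform it back, which does not affect total variation. Throughout, $0<\epsilon\le1$ and $t\ge1$.

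\begin{proposition}[Small system noise]\label{prop:sys}
Consider the model with regular coefficients
\[
 dX_s=f(s,X_s)\,ds+\epsilon b(s,X_s)\,dV_s,\qquad dY_s=h(s,X_s)\,ds+\epsilon'dW_s,\qquad\epsilon'\ge\epsilon .
\]
Let $X_0=x_0+\epsilon\zeta$, where $\zeta$ has moments of all orders. For fixed $t$ and $N$, we have $E\|\pi-\nu_N\|=O(\epsilon^N)$, uniformly in $\epsilon'$.
\end{proposition}

\begin{proof}
The pair $(X/\epsilon,Y/\epsilon')$ has coefficients $\epsilon^{-1}f(s,\epsilon x)$, $b(s,\epsilon x)$ and $h(s,\epsilon x)/\epsilon'$. These satisfy (A1) with $\delta=\epsilon$. Take $m=\bar x/\epsilon$, where $\dot{\bar x}=f(s,\bar x)$ and $\bar x_0=x_0$. Then $\alpha=0$, and (A2) follows from the Burkholder and Gronwall inequalities. Condition (A3) holds because $t$ is fixed.
\end{proof}

The next regime uses the dependence of \eqref{eq:main} on the horizon.

\begin{proposition}[Small observation noise]\label{prop:obs}
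Consider the model with regular coefficients
\[
 dX_s=f(X_s)\,ds+b(X_s)\,dV_s,\qquad dY_s=h(X_s)\,ds+\epsilon\,dW_s .
\]
Assume that $bb^\top\ge\lambda I$ and $|h(x)-h(x')|\ge\lambda|x-x'|$ for some $\lambda>0$. Assume also that $\sup_{s\le t}\|f(X_s)\|_p\le K_p''$ for all $p<\infty$. Then
\[
 E\|\pi-\nu_N\|\le C\sqrt t\,\epsilon^{(N-1)/2}.
\]
The constant does not depend on $\epsilon$, and depends on $t$ and $p_0$ only through the $K_p''$.
\end{proposition}

The moment condition holds for every initial law if $f$ is bounded. On a fixed interval, it also holds whenever $X_0$ has moments of all orders.

\begin{proof}
Put $\delta=\sqrt\epsilon$ and $T=t/\epsilon$. On $[0,T]$, the processes $X_s'=\delta^{-1}X_{\epsilon s}$ and $Y_s'=\delta^{-3}Y_{\epsilon s}$ satisfy \eqref{eq:X}--\eqref{eq:Y} with coefficients
\[
 \delta f(\delta x),\qquad b(\delta x),\qquad g(x)=\delta^{-1}h(\delta x).
\]
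Thus (A1) holds, and Lemma~\ref{lem:stab} gives (A3) for any reference path.

Divide $[0,T]$ into $\lfloor T\rfloor$ equal intervals with endpoints $s_n$. Let $\hat x_n$ be a measurable minimizer of $|g(x)-y_n|$, where
\[
 y_n=(Y'_{s_{n+1}}-Y'_{s_n})/(s_{n+1}-s_n).
\]
At the final endpoint, reuse the preceding estimate. Let $m$ be the linear interpolation of these points. We have $\lambda|\hat x_n-X'_{s_n}|\le2|g(X'_{s_n})-y_n|$. The oscillations of $X'$ and of the observation noise on each interval have bounded moments of all orders. Hence the same is true of $X'_s-m_s$ and $\dot m_s$. Finally,
\[
 |\delta f(\delta m_s)|\le|f(X_{\epsilon s})|+C|X'_s-m_s|.
\]
This proves (A2), and Theorem~\ref{thm:main} gives the bound $C\sqrt T\delta^N$.
\end{proof}

This rate cannot be improved by any other choice of polynomial coefficients.

\begin{theorem}[Optimality]\label{thm:low}
In Proposition~\ref{prop:obs}, let $X$ and $Y$ be scalar, let $f=0$ and $b=1$, and let $h$ be non-affine. Fix $t$, $p_0$ and $N\ge1$. Let $\nu^*$ be the conditional law of a weak solution of
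\[
 dx_s=w^*(s,x_s)\,ds+dV_s^*,
\]
whose initial law and measurable drift may depend on the whole observation. Suppose that $w^*(s,\cdot)$ is a polynomial of degree at most $N$ within distance $\epsilon^{3/8}$ of the reference path, in the original units. Then there are $c_*,\epsilon_0>0$, independent of $\nu^*$, such that
\[
 E\|\pi-\nu^*\|\ge c_*\,\epsilon^{(N-1)/2}\qquad(\epsilon\le\epsilon_0).
\]
\end{theorem}

The class of competitors contains $\nu_N$ and all diffusions with unit noise and polynomial drift of degree at most $N$.

\begin{proof}
We work in the rescaled variables of the preceding proof, where the radius $\epsilon^{3/8}$ becomes $R$. We may assume $h'\ge\lambda$. Take $M=8N$. Proposition~\ref{prop:crude} gives
\[
 E\|\pi-\nu_M\|\le CT\delta^{4N}=o(\epsilon^{(N-1)/2}),
\]
so it suffices to bound $E\|\nu_M-\nu^*\|$ from below. Let $\xi$ solve \eqref{eq:xi} at order $M$, and let $S$ be an independent uniform time in $[0,T]$. Put
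\[
 \Delta(s,z)=w^*(s,m_s+z)-w_M(s,z).
\]

\emph{Step 1: a coefficient that $w^*$ cannot match.} Write $h_j=\eta_jz^{j+1}$, so that $\eta_j=\delta^jh^{(j+1)}(\delta m_s)/(j+1)!$. Let $\sigma_j$ be the coefficient of $z^{j+1}$ in $\partial_z\theta_j$. The terms of degree $j+2$ in \eqref{eq:hier} give
\[
 \dot\sigma_j=\frac{j+2}2\sum_{k+l=j}(\eta_k\eta_l-\sigma_k\sigma_l),\qquad\sigma_j(T)=0 .
\]
Consequently, $D_j=\sigma_j+\eta_j$ satisfies
\[
 \dot D_j=\dot\eta_j+\frac{j+2}2\sum_{k+l=j}D_k(\eta_l-\sigma_l).
\]
The coefficient of $D_j$ on the right is at least $\lambda$, since $\sigma_0=\phi\le0$. We also have $|D_j(T)|\le C\delta^j$, $\|\dot\eta_j\|_p\le C\delta^{j+1}$ and $\|\eta_l-\sigma_l\|_p\le C\delta^l$. Solving backward, and using H\"older's inequality and induction on $j$, we obtain
\[
 \|D_j(s)\|_p\le C\delta^j\bigl(\delta+e^{-(T-s)/C}\bigr).
\]
Let $\gamma_s$ be the coefficient of $z^{N+1}$ in $\partial_z\Theta_M$. By Lemma~\ref{lem:coef}, $\|\gamma_s-\sigma_N(s)\|_1\le C\delta^{N+1}$. Therefore
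\[
 \delta^{-N}\gamma_S+\frac{h^{(N+1)}(X_{\epsilon S})}{(N+1)!}\longrightarrow0\quad\text{in }L^1 .
\]
The law of $X_{\epsilon S}$ has full support and does not depend on $\epsilon$. Also $h^{(N+1)}\not\equiv0$, because a polynomial with bounded derivative is affine. Hence there is $c_0>0$ such that, for small $\epsilon$,
\begin{equation}\label{eq:c0}
 P(|\gamma_S|\ge c_0\delta^N)\ge c_0 .
\end{equation}

\emph{Step 2: the drifts often differ.} The joint law of the observation and $\xi$ is within $o(1)$ of that of the observation and $Z$. By (A2) and Lemma~\ref{lem:coef}, there is thus a constant $A\ge1$ such that, for small $\epsilon$, the event
\begin{equation}\label{eq:A}
 S\ge1,\qquad|\xi_S|\le A,\qquad\int_{S-1}^S|\alpha_u+w_M(u,\xi_u)|^2du\le A
\end{equation}
has probability at least $1-c_0/4$. For small $\epsilon$ we have $A\le R$. On $[-A,A]$, the function $\Delta(S,\cdot)$ is then a polynomial of degree at most $M$, whose coefficient of $z^{N+1}$ is $-\gamma_S$.

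Remez's inequality \citep[Theorem 5.1.1]{BE} implies that a polynomial $p$ of degree at most $M$ satisfies $\sup_{[-A,A]}|p|\le(8A/|\mathcal E|)^M\sup_{\mathcal E}|p|$ for every measurable $\mathcal E\subset[-A,A]$ of positive length $|\mathcal E|$. On the event in \eqref{eq:c0}, it follows that
\[
 \mathcal E=\{|z|\le A:\ |\Delta(S,z)|\le c_1\delta^N\}\quad\text{satisfies}\quad|\mathcal E|\le C_{A,M}(c_1/c_0)^{1/M}.
\]
Condition on the observation, $S$ and $\xi_{S-1}$. Switch off the drift of $\xi$ when its squared integral from time $S-1$ reaches $A$. The resulting process has a density with respect to Wiener measure whose second moment is at most $e^A$. By the Cauchy--Schwarz inequality, the conditional probability that \eqref{eq:A} holds and $\xi_S\in\mathcal E$ is at most $e^{A/2}|\mathcal E|^{1/2}$. Choose $c_1>0$ to make this at most $c_0/4$. We conclude that
\begin{equation}\label{eq:often}
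 P\bigl(|\Delta(S,\xi_S)|>c_1\delta^N\bigr)\ge c_0/2 .
\end{equation}

\emph{Step 3: a bounded test.} Fix the observation. On the path space, with coordinate $x$ and $Z=x-m$, set
\[
 \psi_s=\operatorname{sgn}\Delta(s,Z_s)\,1_{\{|\Delta(s,Z_s)|>c_1\delta^N\}},\qquad
 \mathcal M_s=\frac1{\sqrt T}\int_0^s\psi_u\{dx_u-w_M(u,Z_u)\,du\}.
\]
We use a version of the integral valid under both $\nu_M$ and $\nu^*$. Let $A'=2/\sqrt{c_0}$, and let $\tau$ be the first time that $|\mathcal M|=A'$, or $T$ if there is none.

Under $\nu_M$, the process $\mathcal M$ is a martingale with bracket at most one. Hence $\nu_M(\mathcal M_\tau)=0$ and $\nu_M(\tau<T)\le c_0/4$. Under $\nu^*$, it has drift $T^{-1/2}\psi\Delta\ge c_1\delta^NT^{-1/2}|\psi|$. With $\varsigma=c_1\sqrt T\delta^N$ and $D^*=\|\nu_M-\nu^*\|$, we get
\[
 2A'D^*\ge\nu^*(\mathcal M_\tau)\ge\varsigma\,\nu^*\Bigl(\frac1T\int_0^\tau|\psi|\,ds\Bigr)
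 \ge\varsigma\Bigl\{\nu_M\Bigl(\frac1T\int_0^T|\psi|\,ds\Bigr)-\frac{c_0}4-D^*\Bigr\}.
\]
Taking expectations and using \eqref{eq:often} gives $(2A'+\varsigma)E[D^*]\ge c_0\varsigma/4$. Since $\varsigma=c_1\sqrt t\,\epsilon^{(N-1)/2}$ is bounded, the theorem follows.
\end{proof}

\section{Further Applications}\label{sec:app}

Under (A1)--(A3), Theorem~\ref{thm:main} supplies error bounds for the uses of pathwise sampling proposed by \citet{K26a}.

\begin{itemize}
\item \textbf{Path functionals.} For every measurable functional $F$ with values in $[0,1]$,
\[
 E\bigl|E[F(X)\mid\mathcal Y_t]-\nu_N(F)\bigr|\le C\sqrt t\,\delta^N .
\]
Continuity of $F$ is not required, so this includes conditional probabilities of threshold crossings.

\item \textbf{Simultaneous bands.} If a measurable, data-dependent set of paths has $\nu_N$-probability at least $1-\beta$, then it contains $X$ with probability at least $1-\beta-C\sqrt t\,\delta^N$.

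\item \textbf{Repeated sampling.} For a $d$-dimensional signal, the feedback requires at most $N\binom{d+N+1}{d}$ scalar backward equations, solved once. Each further path costs one simulation of \eqref{eq:init} and \eqref{eq:xi}.
\end{itemize}

These bounds concern the continuous-time equations and do not include discretization error. The constant depends on $N$, and we do not claim convergence as $N\to\infty$ for fixed $\delta>0$.

\appendix

\section{Proof of Lemma~\ref{lem:coef}}\label{app:coef}

We have
\[
 dZ=\{f(s,X)-f(s,m)+\alpha\}\,ds+b\,dV,\qquad d\bar Y=\bar h(s,Z)\,ds+dW .
\]
The stochastic integrals of $b$ against $V$ and of $c^\top$ against $W$ have bounded adapted integrands. Hence (A1), (A2) and the Minkowski and Burkholder inequalities bound the moments of $\sup_{I_n}|Z|$ and $\kappa_n$. For $p\ge2$,
\[
 E[\Lambda_s^p]\le C\sum_n(1+|n-s|)^{-p}\le C .
\]
The definition of $\Lambda$ also gives $1\le\kappa_n\le\Lambda_n$ and $\Lambda_u\le(1+|u-s|)\Lambda_s$.

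Suppose that $y$ is continuous with $\osc_{I_n}y\le D\Lambda_n^q$, and that $|\gamma_u|+|\dot\gamma_u|\le Ce^{-(u-s)/K}$ for $u\ge s$. Integration by parts on each $I_n$ yields
\begin{equation}\label{eq:conv}
 \Bigl|\int_s^t\gamma\,dy\Bigr|\le CD\sum_{n\ge\lfloor s\rfloor}e^{-(n-s)/K}\Lambda_n^q\le CD\Lambda_s^q .
\end{equation}

The coefficients of $\nabla^{j+1}g(m_s)$ are bounded by $C\delta^j$, and their time derivatives by $C\delta^{j+1}|\dot m_s|$. Therefore the coefficients of $\int h_j^\top d\bar Y$ oscillate on $I_n$ by at most $C\delta^j\kappa_n^2$. For $j=0$, this includes the contribution of $\hat Y$. Now (A3), \eqref{eq:rho} and \eqref{eq:conv} give the required bound on $\theta_0$.

We proceed by induction on $j$ and, for fixed $j\ge1$, by downward induction on the degree. By \eqref{eq:tri}, the homogeneous part $\psi$ of $\theta_j$ of degree $k\ge1$ satisfies
\[
 d_s\psi+(\bar az)^\top\nabla\psi\,ds+d_sF=0,\qquad\psi(t,\cdot)=0,
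\]
where $F$ is the part of degree $k$ of
\[
 \int h_j^\top d\bar Y+\int\Bigl\{(\alpha+B_0\rho)^\top\nabla\theta_j+\tfrac12\tr(B_0\nabla^2\theta_j)+G_j\Bigr\}ds .
\]
Only parts of $\theta_j$ of degree $k+1$ and $k+2$ occur in $F$. Each product in $G_j$ has total index $j$ and does not involve $\alpha$ directly. The induction hypotheses therefore bound the oscillation of the coefficients of $F$ on $I_n$ by $C\delta^j\Lambda_n^q$, with a larger $q$. Finally,
\[
 \psi(s,z)=\int_s^t(d_uF)(u,U_{u,s}z).
\]
Since $k\ge1$ and $\bar a$ is bounded, the entries of $U_{u,s}^{\otimes k}$ satisfy the hypothesis on $\gamma$ in \eqref{eq:conv}. This completes the induction. \qed

\section{A sufficient condition for stability}

The following is a standard fact of linear-quadratic control. We include the proof to show that the constant is uniform.

\begin{lemma}\label{lem:stab}
Assume \textup{(A1)}, and suppose that $B_0\ge\lambda I$ and $J^\top J\ge\lambda I$ on $[0,t]$ for some $\lambda>0$. Then \textup{(A3)} holds with $K$ depending only on $K_0$, $\lambda$ and the dimensions.
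\end{lemma}

\begin{proof}
By completion of squares, $-z^\top\phi_sz$ is the minimum of $\int_s^t(|Jy|^2+|v|^2)\,du$ subject to $\dot y=ay+b(u,m_u)v$ and $y_s=z$. The minimum is attained at $y_u=U_{u,s}z$. Choosing $v$ so that $\dot y=-y$ shows that $|\phi|\le C$.

Along the optimal trajectory, $I(u)=\int_u^t|y|^2$ therefore satisfies $I(u)\le C|y_u|^2=-CI'(u)$. Hence $I(u)\le Ce^{-(u-s)/C}|z|^2$. Since $\bar a$ is bounded, we have $|y_u|^2\le CI(u-1)$ for $u\ge s+1$, and $|y_u|\le C|z|$ for $u\le s+1$. This proves the exponential bound.
\end{proof}

\end{document}
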